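\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}
\newcommand{\R}{\mathbb R}
\newcommand{\Ord}[1]{\textup{(O)}_{#1}}
\newcommand{\seeproof}[1]{\noindent\textit{Proof.} See Appendix~\ref{#1}.\par}
\DeclareMathOperator{\End}{End}
\DeclareMathOperator{\Hol}{Hol}
\DeclareMathOperator{\ad}{ad}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\title{When Polynomial Losses Certify Closure\\ of Parameter Gradient Flows}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
A parameter gradient flow closes when its mobility is a function of the
represented variable along all tested trajectories from one initialization.
Under constant-rank hypotheses, Tao proved that closure for all losses forces
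a local invariant-level metric in the analytic case and in most smooth cases.
We determine, up to absolute constants, the polynomial degree to which the
tests can be restricted. For representations of rank $q\ge2$ with $D$
parameters, let $\kappa$ be the least integer with $\binom{\kappa+q}{q}>D$.
Degree below $\kappa/9$ is insufficient even for analytic representations.
Degree $2\kappa+2$ suffices for all analytic representations, and degree
$O(\kappa)$ for all smooth ones. At fixed rank the threshold is therefore
$\Theta(D^{1/q})$. The lower bound comes from representations with no
nonconstant conservation law whose mobility is the identity under every loss
of degree at most $m$, but which fail to close at degree $m+1$. The smooth
upper bound needs nonconvex tests: a smooth model with four parameters closes
for every convex loss and has no invariant-level metric.
\end{abstract}

\section{Introduction}
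Let $\phi:\Omega\to\R^d$ be a smooth representation on an open set
$\Omega\subset\R^D$. Training on a loss $f$ of the output moves parameters and
outputs by
\begin{equation}\label{eq:flow}
 \dot\theta=-D\phi^T\nabla f(\phi),\qquad
 \tfrac{d}{dt}\phi=-M\,\nabla f(\phi),\qquad M=D\phi\,D\phi^T .
\end{equation}
Suppose the mobility $M$ is a function of $\phi$ on the initial level of some
conservation laws. Then the second equation is closed for every
loss~\cite{intrinsic}. Tao~\cite[Theorem~4.2]{tao} proved a converse in several
regular regimes: closure along the trajectories of all $\mathcal C^2$ losses
from one initialization forces such a factorization. The proof builds a
separate loss around each of a large class of curves. Linear losses alone do
not force the factorization \cite[Proposition~6.1, Remark~6.2]{tao}. Quadratic
losses expose the examples that show this \cite[Theorem~6.3]{tao}, and that
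paper leaves undecided whether they suffice in general.

We ask how far the hypothesis of the converse can be weakened. For polynomial
losses the answer is a dimension count. Up to an absolute factor, the necessary
and sufficient degree is the one at which the number of monomials overtakes the
number of parameters. This count is not a proof in either direction. For the
lower bound, trajectories with arbitrarily large loss coefficients must lie in
one analytic hypersurface, on which a Euclidean mobility factors exactly. For
the smooth upper bound, losses of bounded degree must reach a dense subset of a
whole neighborhood of the initial state in its leaf. Their trajectories must
therefore travel away and come back almost to the initial output, although the
loss decreases along them.

\paragraph{Results and reading guide.}
Theorem~\ref{thm:main} states the two-sided bound. Its lower half follows from
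Theorem~\ref{thm:lower}, which separates every degree from the next. Its upper
half follows from Theorem~\ref{thm:upper}, whose degree depends only on the
representation rank and the Lie rank. Theorem~\ref{thm:convex} shows that no
convex family works for all smooth representations.
Section~\ref{sec:related} credits the borrowed ingredients. The appendices
contain all proofs.

\section{Problem Setting and Definitions}
Fix $\theta_0\in\Omega$ and translate the outputs so that $\phi(\theta_0)=0$.
A \emph{trajectory in $U$} is a solution of \eqref{eq:flow} from $\theta_0$,
followed until it first leaves $U$. The next two notions are those of
\cite{intrinsic,tao}.

\begin{definition}[Tested closure]
For a family $\mathcal F$ of global $\mathcal C^2$ losses, $\Ord{\mathcal F}$
means that there are an open $U\ni\theta_0$ and an arbitrary map
$K:\R^d\to\R^{d\times d}$ with $M=K\circ\phi$ on the trajectory in $U$ of every
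$f\in\mathcal F$. We write $\Ord m$ when $\mathcal F$ consists of all
polynomials of degree at most $m$, with no bound on their coefficients.
\end{definition}

\begin{definition}[Local invariant-level metric]
Property (I) means that $M=\overline K\circ\phi$ near $\theta_0$ on a level
$\{h=h(\theta_0)\}$. Here $\overline K$ is globally $\mathcal C^1$, and $h$ is a
finite family of local $\mathcal C^1$ conservation laws, that is,
$D\phi\,\nabla h_j=0$.
\end{definition}

Property (I) implies $\Ord{\mathcal F}$ for every $\mathcal F$. The
\emph{Lie rank} $p$ is the dimension spanned by the fields $\nabla\phi_i$ and
their iterated brackets. Call $\phi$ \emph{regular} if $p$ and the rank $q$ of
$D\phi$ are constant on an ambient neighborhood of $\theta_0$. A regular
representation with $q\le1$ always satisfies (I)~\cite{tao}, so we take
$q\ge2$.

\begin{definition}[Certifying degree]
Let $\mu(q,D)$ be the least positive integer $m$ such that $\Ord m$ implies (I)
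for every smooth regular representation of rank $q$ with $D$ parameters.
Define $\mu_{\rm an}(q,D)$ in the same way for real-analytic representations.
\end{definition}

For regular $\phi$, order the outputs so that $\pi=(\phi_1,\dots,\phi_q)$ is a
submersion. Then $\phi$ is locally a function of $\pi$, and we write
$z\in\R^q$ for the value of $\pi$. We take $U$ to be a Frobenius box and denote
its connected $p$-dimensional initial plaque by $L$. Trajectories in $U$ stay in
$L$. Vectors in the image of $D\phi^T$ are \emph{horizontal}. The horizontal
lifts $H_i$ of the fields $\partial_{z_i}$ and their brackets span $TL$. For a
path $\gamma$ from $0$ in $\R^q$, $\End(\gamma)$ is the endpoint of its
horizontal lift from $\theta_0$. This notation presumes that the whole lift
lies in $L$.

\begin{lemma}[The mobility defect; cf.\ {\cite[Lemma~2.5]{tao}}]\label{lem:defect}
Let $\phi$ be regular and satisfy $\Ord{\mathcal F}$ for a family containing
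the linear losses. After shrinking $U$, there is a smooth matrix-valued
function $R$ on $L$ that vanishes on all tested trajectories in $U$, and whose
vanishing near $\theta_0$ implies \textup{(I)}. If $\phi$ is analytic, so are
$L$ and $R$.
\end{lemma}
\seeproof{pf:defect}

\section{The order of the certifying degree}
For integers $D\ge q\ge2$, put
\[
 \kappa(q,D)=\min\Big\{k\ge0:\binom{k+q}{q}>D\Big\}.
\]

\begin{theorem}[Matching degree bounds]\label{thm:main}
For all $D\ge q\ge2$, with $\kappa=\kappa(q,D)$,
\[
 \frac{\kappa}{9}\le\mu_{\rm an}(q,D)\le2\kappa+2,
 \qquad
 \mu_{\rm an}(q,D)\le\mu(q,D)\le4\cdot3^9(\kappa+1).
\]
\end{theorem}
\seeproof{pf:main}

\medskip
For fixed $q$ one has $\kappa\sim(q!\,D)^{1/q}$ as $D\to\infty$. Thus two
outputs require degree $\Theta(\sqrt D)$. Since the constants do not depend on
$q$, bounded degree suffices whenever $D$ is at most a fixed power of $q$.

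\section{Representations that pass every test of a given degree}
Fix $q\ge2$ and $m\ge1$. Let $\mathcal V$ be the space of one-forms
$g_1\,dz_1+g_2\,dz_2$ on $\R^q$ whose coefficients are polynomials of degree at
most $2m-1$. Let $n$ be its dimension modulo closed forms. Then
\begin{equation}\label{eq:n}
 n\le2\binom{2m-1+q}{q},\qquad\text{and}\qquad n=m(2m-1)\ \text{ if }q=2 .
\end{equation}

\begin{theorem}[Strict hierarchy with few parameters]\label{thm:lower}
For every $D\ge4n+q(q+1)/2$ there is an analytic map $\phi$ from a neighborhood
of $\theta_0\in\R^D$ to $\R^q$, of constant rank $q$ and constant Lie rank $D$,
such that
\begin{enumerate}
\item[\textup{(a)}] $M=I_q$ along the trajectory of every polynomial loss of
degree at most $m$;
\item[\textup{(b)}] $\Ord{m+1}$ fails, and hence so does \textup{(I)}.
\end{enumerate}
\end{theorem}

Under losses of degree at most $m$, the outputs of this model follow Euclidean
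gradient flow exactly. No conservation law accounts for this, since full Lie
rank makes every such law locally constant. Taking $q=m=2$ gives a model with
$27$ parameters that passes all quadratic tests and violates (I).

\subsection{A determinant of path moments}
Choose forms $\omega_j=u_j\,dz_{i(j)}$, $1\le j\le n$, with monomial
coefficients $u_j$, that give a basis of $\mathcal V$ modulo closed forms.
No $u_j$ is constant. On $\R^q\times\R^n$, with coordinates $(z,w)$, put
\[
 H_i=\partial_{z_i}+\sum_j\omega_j(\partial_{z_i})\,\partial_{w_j}.
\]
Lifting a path from the origin along these fields records the moments
$w_j=\int\omega_j$. Give $z_i$ weight $1$ and $w_j$ weight $1+\deg u_j\le2m$.

\begin{lemma}[One relation for all losses of degree $m$]\label{lem:det}
The $H_i$ and their brackets span $\R^{q+n}$ at the origin. There is a weighted
homogeneous polynomial $\Delta(z,w)$, of weight $W\ge2m$, that vanishes on the
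lift of the solution of $\dot z=-\nabla f(z)$, $z(0)=0$, for every polynomial
$f$ of degree at most $m$. For some $f_*$ of degree $m+1$, it is nonzero on the
corresponding lift at all small positive times.
\end{lemma}
\seeproof{pf:det}

\subsection{Euclidean realization and full Lie rank}

\begin{lemma}[Four parameters per moment]\label{lem:embed}
For some $c>0$, a neighborhood of the origin in $\R^{q+n}$ with the metric
\[
 g=|dz|^2+c^2\sum_j(dw_j-\omega_j)^2
\]
has an analytic isometric embedding in $\R^{4n+q(q+1)/2}$.
The $g$-gradient of $z_i$ is $H_i$.
\end{lemma}
\seeproof{pf:embed}

\medskip
Regard the image as a submanifold of $\R^D$ of codimension $s=D-q-n$.
An analytic orthonormal normal frame gives tubular coordinates $(z,w,\nu)$,
$\nu\in\R^s$. Let $\theta_0$ be their origin and define
\begin{equation}\label{eq:phi}
 F_l=\Delta^2z_1^{\,l}z_2^{\,2m+s-l},\qquad
 \phi_1=z_1+\Delta^2+\sum_{l=1}^s\nu_lF_l,\qquad
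 \phi_i=z_i\quad(i\ge2).
\end{equation}
The term $\Delta^2$ will break closure at degree $m+1$. The terms $\nu_lF_l$
will make the Lie rank full, so that the example is regular.

Give each $\nu_l$ weight $2W+2m+s+1$. An analytic function has \emph{order} at
least $k$ if all monomials in its Taylor series have weight at least $k$.
A vector field has order at least $k$ if, for each coordinate $x$, its
$\partial_x$ coefficient has order at least $k$ plus the weight of $x$.

\begin{lemma}[Leading terms]\label{lem:lead}
Put $X_1=H_1+\sum_lF_l\partial_{\nu_l}$ and $X_i=H_i$ for $i\ge2$.
For the map \eqref{eq:phi}, each $\nabla\phi_i-X_i$ has order at least $0$, and
\begin{equation}\label{eq:lead}
 M_{1i}=\delta_{1i}+(1+\delta_{1i})H_i(\Delta^2)
        +(\text{terms of order at least }2W).
\end{equation}
The Lie rank of $\phi$ is $D$ near $\theta_0$.
\end{lemma}
\seeproof{pf:lead}

\medskip
\noindent\textit{Proof of Theorem~\ref{thm:lower}.} See Appendix~\ref{pf:lower}.

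\section{From polynomial tests to a local metric}

\begin{theorem}[Degree determined by the two ranks]\label{thm:upper}
Let $\phi$ be smooth and regular, with rank $q\ge2$ and Lie rank $p$.
Put $k=\kappa(q,p)+1$. Then $\Ord m$ implies \textup{(I)} for $m=4\cdot3^9k$.
If $\phi$ is analytic, $m=2k$ suffices.
\end{theorem}

The degree does not depend on the length of the brackets needed to span $TL$.
The theorem covers all smooth regular cases, including $q=2$, $p\ge4$, which
\cite[Theorem~4.2]{tao} does not treat.

\subsection{An open set of endpoints}
A rational map $\Psi:\R^q\to\R^q$ has \emph{degree at most $r$} if its
components are $P_i/Q$ with all these polynomials of degree at most $r$.
It \emph{straightens} a smooth arc $\gamma:[0,1]\to\R^q$ from $0$ if
$\Psi(\gamma(\tau))=\tau e_1$, with $Q\ne0$ and $D\Psi$ invertible along
$\gamma$.

\begin{lemma}[Polynomial valleys]\label{lem:valley}
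If a rational map of degree at most $r$ straightens $\gamma$, then
$\End(\gamma)$ is a limit of points on trajectories in $U$ of polynomial losses
of degree at most $4r$. If the map is polynomial, degree $2r$ suffices.
\end{lemma}
\seeproof{pf:valley}

\medskip
Let $\mathcal P$ be the space of polynomial maps $\Psi:\R^q\to\R^q$ of degree at
most $k$ with $\Psi(0)=0$. When $D\Psi(0)$ is invertible and $t$ is small, use
the local inverse to define
\[
 \gamma_\Psi(t)=\Psi^{-1}(te_1),\qquad E(\Psi,t)=\End(\gamma_\Psi|_{[0,t]}).
\]

\begin{lemma}[A submersive family of arcs]\label{lem:arc}
There is $\Psi^0\in\mathcal P$, with $D\Psi^0(0)$ invertible, such that every
neighborhood of $(\Psi^0,0)$ contains a pair $(\Psi,t)$ with $t>0$ for which
$E(\cdot,t)$ is a submersion into $L$ at $\Psi$.
\end{lemma}
\seeproof{pf:arc}

\subsection{Returning to the initial state}
The open set just obtained need not contain $\theta_0$, so the smooth case needs
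more. We reach a neighborhood of $\theta_0$ by polygons with nine sides in
varying polynomial charts. These polygons meet themselves, which gradient
trajectories cannot do. The next lemma removes that obstruction at the cost of
a constant factor in the degree.

Let $\iota$ be a diffeomorphism between open subsets of $\R^q$ with
$\iota(0)=0$. For $v\in\R^q$, let $\Phi_v^r$ be the flow in $L$ of the
horizontal lift of $\iota_*v$. Call $(v_1,\dots,v_s)$, with $v_1\ne0$, an
\emph{admissible polygon in the chart $\iota$} if
\begin{equation}\label{eq:cube}
 \Phi_{v_s}^{r_s}\circ\dots\circ\Phi_{v_1}^{r_1}(\theta_0)
\end{equation}
is defined for all $r\in[0,1]^s$. Its \emph{endpoint} is the value at
$r=(1,\dots,1)$.

\begin{lemma}[Rational shears]\label{lem:shear}
The endpoint of an admissible polygon with $s$ sides is a limit of points
$\End(\iota\circ\alpha)$, where each arc $\alpha$ is straightened by a rational
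map of degree at most $3^{s-1}$.
\end{lemma}
\seeproof{pf:shear}

\begin{lemma}[Nine sides suffice]\label{lem:loop}
Every point of some neighborhood of $\theta_0$ in $L$ is the endpoint of an
admissible polygon with nine sides, in a chart that is a right inverse of a
polynomial map of degree at most $3k$.
\end{lemma}
\seeproof{pf:loop}

\medskip
\noindent\textit{Proof of Theorem~\ref{thm:upper}.} See Appendix~\ref{pf:upper}.

\section{What convex losses test}
Analytic and smooth representations need degrees of the same order.
They differ once the tests are required to be convex.

\begin{corollary}[Convex tests for analytic representations]\label{cor:convex}
For an analytic regular representation, closure for all convex polynomials of
degree at most $2\kappa(q,p)+2$ implies \textup{(I)}.
\end{corollary}
\seeproof{pf:corconvex}

\begin{theorem}[A smooth model that passes all convex tests]\label{thm:convex}
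There is a smooth regular representation with $D=4$, $d=q=2$ and $p=3$ that
violates \textup{(I)}, although $M=I_2$ along the trajectory of every convex
$\mathcal C^2$ loss.
\end{theorem}
\seeproof{pf:convex}

\section{Related Work}\label{sec:related}
\paragraph{Intrinsic dynamics and testing families.}
The two closure properties are due to Marcotte, Peyr\'e and
Gribonval~\cite{intrinsic}. The relation between Lie rank and conservation laws
comes from~\cite{conservation}; see also~\cite{nguyen}. The closest work is
Tao's~\cite{tao}. In our notation, its linear-loss example gives
$\mu_{\rm an}(2,3)\ge2$, and its converse gives no finite degree.
Lemma~\ref{lem:defect} is its endpoint-section argument. The thin rectangles in
Lemma~\ref{lem:loop} extend its Lemma~4.7, which treats one-dimensional fibers.
Analogous questions about sufficient input classes have been studied for
bilinear systems by Sontag, Wang and Megretski~\cite{swm}.

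\paragraph{Relations along polynomial trajectories.}
Hakavuori~\cite{hakavuori} showed that trajectories of any polynomial ODE lift to
abnormal curves in some Carnot group. Le Donne, Leonardi, Monti and
Vittone~\cite{llmv} construct algebraic sets containing the abnormal curves
through a point. Lemma~\ref{lem:det} is an elementary relation of the same kind.
Our lower bound also needs the small number of moments, the nonvanishing at the
next degree, and a realization by Euclidean gradients with constant ambient Lie
rank.

\paragraph{Geometric ingredients.}
Li, Wang, Lee and Arora~\cite{li} use isometric embedding to realize mirror flows
by commuting parametrizations. Lemma~\ref{lem:embed} realizes a nonintegrable
distribution by pulling back Hopf connections, in the spirit of Narasimhan and
Ramanan~\cite{nr}. The weighted expansion is the usual nilpotent
approximation~\cite{bellaiche}, and the maximal-rank step in
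Lemma~\ref{lem:arc} follows Krener's accessibility argument~\cite{krener}.
Steep penalty terms and point-pushing diffeomorphisms are standard devices; we
use versions of bounded degree. Theorem~\ref{thm:convex} rests on the length
bound for self-contracted curves~\cite{mp,dls}.

\section{Discussion and Limitations}
Theorem~\ref{thm:main} shows that the converse of~\cite{tao} holds with a
finite-dimensional space of polynomial tests, and it fixes the order of their
degree. The constants are not optimized. We do not know the least number of
parameters for which quadratic tests are insufficient; in the analytic class it
is at most $27$.

The lower bound is a worst-case statement. Its examples are analytic and local,
and we do not claim that they are polynomial maps or standard architectures.
Much lower degree may suffice for a particular model. The upper bounds concern
exact closure, and the smooth one uses losses with unbounded coefficients.
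They give no error estimate under approximate closure.

\appendix
\section{Proofs of the common reductions}

\subsection{Proof of Lemma~\ref{lem:defect}}\label{pf:defect}
\begin{proof}
For small $b\in\R^q$, let $\theta_b$ be the time-one state under the loss
$b\cdot z$. The derivative of $b\mapsto\pi(\theta_b)$ at $0$ is
$-D\pi D\pi^T$, which is invertible. Hence these states form a smooth local
section $\varsigma$ of $\pi$. Since $\phi$ is locally a function of $\pi$,
closure gives $K\circ\phi=M\circ\varsigma\circ\pi$ near $\theta_0$. Shrink $U$ to
a Frobenius box on which this holds, and put
$R=M-M\circ\varsigma\circ\pi$ on $L$. All these objects can be taken analytic
when $\phi$ is.

If $R$ vanishes near $\theta_0$, let $h$ be the transverse coordinates of the
box, or a constant if $p=D$. Multiplying $M\circ\varsigma$ by a cutoff equal to
one near $0$ gives the global map $\overline K$ required in (I).
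\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{pf:main}
\begin{proof}
The upper bounds follow from Theorem~\ref{thm:upper} and $p\le D$.
The inequality $\mu_{\rm an}\le\mu$ holds by definition. For $q\ge2$ and $j\ge0$,
\[
 \binom{3j+3+q}{q}\Big/\binom{j+q}{q}
 =\prod_{i=1}^q\frac{3j+3+i}{j+i}
 \ge\frac{(3j+4)(3j+5)}{(j+1)(j+2)}\ge9 .
\]
With \eqref{eq:n} and $j=2m$, this gives
\[
 4n+\frac{q(q+1)}2\le9\binom{2m+q}{q}\le\binom{6m+3+q}{q}.
\]
The right side is at most $D$ when $6m+3\le\kappa-1$. For $\kappa\ge10$,
Theorem~\ref{thm:lower} therefore yields
$\mu_{\rm an}\ge\lfloor(\kappa-4)/6\rfloor+1\ge(\kappa-3)/6\ge\kappa/9$.
For $\kappa\le9$, use $\mu_{\rm an}\ge1$.
\end{proof}

\section{Proofs of the lower bound}

\subsection{Proof of Lemma~\ref{lem:det}}\label{pf:det}
\begin{proof}
We have $[H_i,H_l]=\sum_jd\omega_j(\partial_{z_i},\partial_{z_l})\partial_{w_j}$,
and further brackets with the $H_i$ differentiate these coefficients in $z$.
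If $c\in\R^n$ annihilates all their values at the origin, the polynomial form
$\sum_jc_j\,d\omega_j$ is zero. The choice of the $\omega_j$ forces $c=0$.
This proves the spanning claim.

Let $P_1,\dots,P_N$ be the monomials of degree at most $m$ that are divisible by
$z_1$ or $z_2$. Put
\[
 \sigma_b=\partial_2P_b\,dz_1-\partial_1P_b\,dz_2 .
\]
Each $P_a\sigma_b$ is a homogeneous element of $\mathcal V$. It is thus a
combination of the $\omega_j$ of the same degree plus the differential of a
homogeneous polynomial. Consequently there is a weighted homogeneous polynomial
$A_{ab}(z,w)$, of weight $\deg P_a+\deg P_b$, with
\[
 A_{ab}=\int P_a\sigma_b
\]
along every lift from the origin. Set $\Delta=\det(A_{ab})$. Its weight is
$W=2\sum_a\deg P_a\ge2m$.

A polynomial of degree at most $m$ has the form
$f=\sum_bc_bP_b+f_0(z_3,\dots,z_q)$. Along $\dot z=-\nabla f$,
\[
 \sum_bc_b\,\sigma_b(\dot z)=\partial_2f\,\dot z_1-\partial_1f\,\dot z_2=0,
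\]
so $Ac=0$. If $c\ne0$, then $\Delta=0$. If $c=0$, then $\dot z_1=\dot z_2=0$
and $A=0$.

Now choose $1,\lambda_2,\dots,\lambda_q$ linearly independent over $\mathbb Q$,
and let
\[
 f_*=-\frac{(1+z_1)^{m+1}}{m+1}-\frac12\sum_{i\ge2}\lambda_i(1+z_i)^2 .
\]
Its trajectory has $1+z_i=e^{\lambda_it}$ for $i\ge2$. Also $1+z_1=e^t$ if
$m=1$, and $1+z_1=(1-(m-1)t)^{-1/(m-1)}$ otherwise. The functions
$t,e^t,e^{\lambda_2t},\dots,e^{\lambda_qt}$ are algebraically independent.
Hence no nonzero polynomial vanishes on this trajectory, and the germs
$P_a(z(t))$ are linearly independent.

The germs $\sigma_b(\dot z(t))$ are also independent. Indeed, a relation gives
$P=\sum_bc_bP_b$ with
\[
 (1+z_1)^m\,\partial_2P=\lambda_2(1+z_2)\,\partial_1P
\]
identically. Then $(1+z_1)^m$ divides $\partial_1P$, whose degree is below $m$.
So $\partial_1P=\partial_2P=0$, and $c=0$.

Each of these two $N$-dimensional spaces of analytic germs has a basis with
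distinct vanishing orders. Write the leading terms as $t^{\alpha_a}$ and
$t^{\beta_b}$. Up to a nonzero constant, $\Delta$ along the lift is
\[
 t^{\sum_a\alpha_a+\sum_b\beta_b+N}
 \left(\det\Big[\frac1{\alpha_a+\beta_b+1}\Big]+O(t)\right).
\]
The Cauchy determinant in this expression is nonzero.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:embed}}\label{pf:embed}
\begin{proof}
Since $u_j(0)=0$, the complex functions
\[
 \zeta_j^\pm=c\,\sqrt{\frac{1\mp u_j}{2}}\;
             \exp\!\big(\mathrm i\,(w_j\pm z_{i(j)})\big)
\]
are real analytic near the origin. Direct calculation gives
\[
 |d\zeta_j^+|^2+|d\zeta_j^-|^2=c^2(dw_j-\omega_j)^2+c^2g_j,\qquad
 g_j=(1-u_j^2)\,dz_{i(j)}^2+\frac{du_j^2}{4(1-u_j^2)} .
\]
The tensors $g_j$ involve only $z$. For small $c$, the tensor
$|dz|^2-c^2\sum_jg_j$ is an analytic metric near $0\in\R^q$.
The Janet--Cartan theorem~\cite{cartan} states that every analytic Riemannian
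$q$-manifold has local analytic isometric embeddings in $\R^{q(q+1)/2}$.
Adjoining the $\zeta_j^\pm$ to such an embedding gives an isometric immersion of
$g$, hence a local embedding. Finally, $dw_j-\omega_j$ annihilates $H_i$, so
$g(H_i,\cdot)=dz_i$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:lead}}\label{pf:lead}
\begin{proof}
On $\{\nu=0\}$ the Euclidean metric is $g+|d\nu|^2$. Modulo fields that vanish
there,
\[
 \nabla z_i=H_i,\qquad\nabla(\Delta^2)=\nabla^g(\Delta^2),\qquad
 \nabla(\nu_lF_l)=F_l\partial_{\nu_l}.
\]
Fields vanishing on $\{\nu=0\}$ have order at least $0$, because the $\nu_l$ all
have the largest weight. The field $\nabla^g(\Delta^2)$ has only $z$ and $w$
components, with coefficients of order at least $2W-2m\ge2m$. So it also has
order at least $0$. This proves the first claim.

Put $u=\phi_1-z_1$, a function of order at least $2W$. Modulo terms of order at
least $2W$, the preceding formulas give
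\[
 \langle\nabla z_1,\nabla z_i\rangle=\delta_{1i},\qquad
 \langle\nabla u,\nabla z_i\rangle=H_i(\Delta^2),\qquad|\nabla u|^2=0 .
\]
Equation \eqref{eq:lead} follows.

We next show that the $X_i$ and their brackets span $\R^D$ at the origin.
By Lemma~\ref{lem:det}, their span projects onto the $(z,w)$ directions.
The coefficients of $[H_2,H_1]$ are polynomials in $z$ of degree at most $2m-2$.
Hence $\ad_{H_2}^{2m}H_1=0$, and
\[
 \ad_{X_2}^{2m}X_1=\sum_l(H_2^{2m}F_l)\,\partial_{\nu_l}.
\]
Further brackets with $X_i$ apply $H_i$ to the coefficients. Suppose $c\in\R^s$
annihilates all these fields at the origin, and put $F=\sum_lc_lF_l$.
Then all iterated $H_i$-derivatives of $H_2^{2m}F$ vanish at the origin.
By analyticity this polynomial vanishes on all points reached by flows of the
$H_i$. Those points contain an open set, so $H_2^{2m}F=0$ identically.

Integral curves of $H_2$ are polynomially parametrized by $z_2$. On each of
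them, $F$ is therefore a polynomial in $z_2$ of degree below $2m$. It is also
divisible by $z_2^{2m}$. Thus $F=0$, and $c=0$ because $\Delta\ne0$.
The span contains all $\nu$ directions, as required.

Let $\delta_\varepsilon$ multiply each coordinate by $\varepsilon$ raised to its
weight. The $X_i$ are homogeneous of order $-1$, so
\begin{equation}\label{eq:dilate}
 \varepsilon\,\delta_\varepsilon^*\nabla\phi_i\longrightarrow X_i
 \quad\text{in }\mathcal C^\infty\text{ on compact sets, as }\varepsilon\to0 .
\end{equation}
A nonzero bracket minor at the origin persists for small $\varepsilon$.
Hence $\phi$ has Lie rank $D$ at $\theta_0$, and therefore nearby.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}\label{pf:lower}
\begin{proof}
Take \eqref{eq:phi} on a small coordinate box. On the set $\{\nu=0,\Delta=0\}$,
which contains $\theta_0$, we have $\phi=z$, $\nabla\phi_i=H_i$ and $M=I_q$.
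So the rank is $q$ near $\theta_0$, and Lemma~\ref{lem:lead} gives the Lie rank.

If $\deg f\le m$, Lemma~\ref{lem:det} shows that the lift of
$\dot z=-\nabla f(z)$, placed in $\{\nu=0\}$, stays in this set. It therefore
solves \eqref{eq:flow} until it leaves the box. Uniqueness proves (a).

Suppose $\Ord{m+1}$ holds. By (a), small linear losses reach every output near
$0$ with mobility $I_q$, so $K=I_q$ near $0$. Let $\theta_\varepsilon(t)$ be the
trajectory of the loss $\varepsilon^2f_*(\,\cdot\,/\varepsilon)$, which has
degree $m+1$. We have $\varepsilon^{-1}\phi\circ\delta_\varepsilon\to z$ smoothly
on compact sets. Together with \eqref{eq:dilate}, this shows that
$\delta_\varepsilon^{-1}\theta_\varepsilon$ converges on a fixed short interval
to the integral curve of $-\sum_i\partial_if_*(z)X_i$ from the origin.
The $(z,w)$ part of this curve is the lift associated with $f_*$ in
Lemma~\ref{lem:det}.

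For small $\varepsilon$, closure gives $M(\theta_\varepsilon(t))=I_q$ on that
interval. Substitute this in \eqref{eq:lead}, divide by $\varepsilon^{2W-1}$ and
let $\varepsilon\to0$. Every $H_i(\Delta^2)$ vanishes along the lift.
So $\Delta^2$ is constant along it, and hence zero. This contradicts
Lemma~\ref{lem:det} and proves (b).
\end{proof}

\section{Proofs of the upper bound}

\subsection{Proof of Lemma~\ref{lem:valley}}\label{pf:valley}
\begin{proof}
First let the straightening map $(a,y):\R^q\to\R\times\R^{q-1}$ be polynomial.
It is a diffeomorphism on a neighborhood of the compact arc $\gamma$.
Choose a compact neighborhood $V\subset L$ of the lifted arc $\vartheta$ that
projects into this neighborhood. Consider the losses
\[
 f_N=-a+\tfrac N2|y|^2,
\]
of degree at most $2r$. In $V$ their trajectories satisfy
$(\dot a,\dot y)^T=G\,(1,-Ny)^T$. Here $G$ is the mobility of $(a,y)\circ\pi$, and
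$cI\preceq G\preceq CI$ on $V$ for some $c,C>0$. Hence
\[
 \tfrac12\tfrac d{dt}|y|^2\le C|y|-cN|y|^2,\qquad \tfrac d{dt}f_N\le-c .
\]
Since $a=y=0$ initially, we obtain $N|y|\le C/c$ and $a\ge ct$.
In particular the speeds are bounded independently of $N$.

Stop each trajectory when it reaches $\{a=1\}$ or $\partial V$. This happens by
time $1/c$. A subsequence of the stopped curves converges uniformly, with weakly
convergent velocities. The limit is a Lipschitz horizontal curve from $\theta_0$
on which $y=0$ and $0\le a\le1$. By uniqueness of lifts it is $\vartheta(a(t))$,
which avoids $\partial V$. So the late members of the subsequence stop at $a=1$,
and their endpoints tend to $\End(\gamma)$.

Now let the straightening map be $\Psi=(P_1,\dots,P_q)/Q$. The functions
$\Psi_1,P_2,\dots,P_q$ are coordinates near $\gamma$. For small $\eta\ne0$,
define $\gamma_\eta(\tau)$ by
\[
 \Psi_1=\tau,\qquad P_2=\eta\tau,\qquad P_3=\dots=P_q=0 .
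\]
These arcs start at $0$ and tend to $\gamma$ in $\mathcal C^1$, so
$\End(\gamma_\eta)\to\End(\gamma)$. The polynomial map
\[
 \big(P_2/\eta,\ QP_2-\eta P_1,\ P_3,\dots,P_q\big)
\]
has degree at most $2r$ and sends $\gamma_\eta(\tau)$ to $\tau e_1$.
Its second component is $Q(P_2-\eta\Psi_1)$, so its differential is invertible
along $\gamma_\eta$. Apply the polynomial case to $\gamma_\eta$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:arc}}\label{pf:arc}
\begin{proof}
Let $\gamma_i(t)=e^{\lambda_it}-1$, with $\lambda_1,\dots,\lambda_q$ linearly
independent over $\mathbb Q$. The monomials of degree at most $k-1$ in the
variables $1+z_i$ restrict to more than $p$ exponentials with distinct
frequencies. By the Vandermonde determinant, every Taylor polynomial modulo
$t^{p+1}$ is the restriction to $\gamma$ of a polynomial of degree at most $k-1$.

Choose an invertible linear map $\Lambda$ with $\Lambda\gamma'(0)=e_1$.
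Write $\Lambda\gamma(t)-te_1=\gamma_1(t)b(t)$, where $b(0)=0$.
Choose a polynomial map $B$ of degree at most $k-1$ with $B\circ\gamma=b$ modulo
$t^{p+1}$, and put $\Psi^0(z)=\Lambda z-z_1B(z)$. Then $D\Psi^0(0)=\Lambda$, and
$\gamma_{\Psi^0}=\gamma$ modulo $t^{p+1}$.

Varying $\Psi$ in the direction $C\in\mathcal P$ varies $\gamma_\Psi$ by
$-(D\Psi^{-1}C)\circ\gamma_\Psi$, where $D\Psi^{-1}$ is the inverse matrix.
At $\Psi^0$ these variations realize every $p$-jet vanishing at $0$. Thus
\[
 J(\Psi,t)=\big(\gamma_\Psi'(t),\dots,\gamma_\Psi^{(p)}(t)\big)\in\R^{qp}
\]
is a submersion near $(\Psi^0,0)$.

Take a small neighborhood of $(\Psi^0,0)$, and let $\rho$ be the largest rank of
$E$ on its part with $t>0$. Restrict to an open set where the rank is $\rho$ and
the image is an embedded $\rho$-dimensional submanifold $S\subset L$.
Suppose $\rho<p$. The $H_i$ cannot all be tangent to $S$ everywhere, since their
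brackets span $TL$. After a further restriction, there are a smooth function $h$
vanishing on $S$ and an index $i_0$ with $H_{i_0}h\ne0$.

Differentiate $h(E(\Psi,t))=0$ exactly $j$ times in $t$. This gives
\[
 \sum_i(H_ih)(E)\,\gamma_{\Psi,i}^{(j)}
 =G_j\big(E,\gamma_\Psi',\dots,\gamma_\Psi^{(j-1)}\big),\qquad1\le j\le p,
\]
with smooth functions $G_j$ that do not depend on $\Psi$. These equations
successively express the $p$ derivatives of the component $i_0$ through
$E\in S$ and the other $(q-1)p$ entries of $J$. So $J$ has rank at most
$\rho+(q-1)p<qp$, a contradiction. Hence $\rho=p$.

Finally, $E(c\Psi,ct)=E(\Psi,t)$ for $c$ near $1$. As $t>0$, the
$t$-derivative of $E$ lies in the span of its $\Psi$-derivatives.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:shear}}\label{pf:shear}
\begin{proof}
Let $\mathcal K_j$ be the compact set of points \eqref{eq:cube} formed with the
first $j$ sides, and let $\theta_j$ be the endpoint after those sides. We prove
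by induction that there are analytic arcs $\alpha$, straightened in degree at
most $3^{j-1}$, whose lifts lie in any given neighborhood of $\mathcal K_j$ and
end arbitrarily close to $\theta_j$. All lifts are taken through $\iota$.
For $j=1$, use the segment from $0$ to $v_1$.

Given such an $\alpha$, note that $\alpha(1)\ne0$. Since $q\ge2$, there is $v$
arbitrarily close to $v_{j+1}$ and linearly independent of $\alpha(1)$.
Choose a linear form $\ell$ with $\ell(v)=0$ and $\ell(\alpha(1))=1$. Put
\[
 b_\varepsilon(x)=\frac{\varepsilon^2}{\varepsilon^2+(\ell(x)-1)^2}
                 -\frac{\varepsilon^2}{\varepsilon^2+1},\qquad
 S_\varepsilon(x)=x+b_\varepsilon(x)\,v .
\]
This shear fixes $0$. Its inverse $x\mapsto x-b_\varepsilon(x)v$ is rational of
degree at most $3$, with a denominator that never vanishes. Thus
$S_\varepsilon\circ\alpha$ is analytic and is straightened in degree at most
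$3^j$.

Write $\beta_\varepsilon=b_\varepsilon\circ\alpha$, with values in
$[-\varepsilon^2,1]$. The analytic function $\ell\circ\alpha-1$ is nonzero at
$0$, so it has finitely many zeros. Off these zeros $\beta_\varepsilon\to0$,
while $\beta_\varepsilon(1)\to1$. Let $Y_\tau$ be the horizontal lift of the
constant field $\alpha'(\tau)$. The lift of $S_\varepsilon\circ\alpha$ is
$\Phi_v^{\beta_\varepsilon(\tau)}(\vartheta_\varepsilon(\tau))$, where
\[
 \vartheta_\varepsilon'
 =\big((\Phi_v^{\beta_\varepsilon(\tau)})^*Y_\tau\big)(\vartheta_\varepsilon),
 \qquad\vartheta_\varepsilon(0)=\theta_0 .
\]
By admissibility, the fields on the right are defined and uniformly bounded in
$\mathcal C^1$ near $\mathcal K_j$. They converge to $Y_\tau$ for almost every
$\tau$. Dominated convergence and Gronwall's inequality show that
$\vartheta_\varepsilon$ converges uniformly to the lift $\vartheta$ of $\alpha$.

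The new lift therefore stays close to the set
$\{\Phi_v^r(\vartheta(\tau)):r,\tau\in[0,1]\}$, and its endpoint tends to
$\Phi_v^1(\vartheta(1))$. By the choice of $\alpha$ and $v$, these are as close
as desired to $\mathcal K_{j+1}$ and $\theta_{j+1}$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:loop}}\label{pf:loop}
\begin{proof}
Take $(\Psi,t)$ from Lemma~\ref{lem:arc}, write $\gamma=\gamma_\Psi$, and use the
local coordinates $y=\Psi(z)$. The pair can be arbitrarily close to
$(\Psi^0,0)$. We may thus assume that every path from $0$ of $y$-length at most
$10t$ stays in this chart and lifts to $L$. Let $F=L\cap\pi^{-1}(0)$.

\emph{Thin loops.} For a $\mathcal C^1$-small map $\xi:[0,t]\to\R^q$, consider
the following loop in $y$-space. It goes straight from $0$ to $\xi(0)$, follows
$\tau e_1+\xi(\tau)$, goes straight to $te_1$, and returns along the axis.
Lifting it defines a local diffeomorphism $\Hol(\xi)$ of $F$. This map depends
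smoothly on $\xi$, and $\Hol(0)$ is the identity. Define the linear map
\[
 \mathcal L(\xi)=\tfrac d{d\varepsilon}\big|_{\varepsilon=0}
                 \Hol(\varepsilon\xi)(\theta_0)\in T_{\theta_0}F .
\]
Varying $\Psi$ by $C\in\mathcal P$ moves the arc by $-C\circ\gamma$ in the fixed
$y$-coordinates. The resulting variation of $E$ lies in $\ker D\pi$ exactly when
$C$ belongs to $\mathcal P_0=\{C\in\mathcal P:C(\gamma(t))=0\}$.
Since $E(\cdot,t)$ is a submersion and transport back along the axis is a
diffeomorphism of fibers,
\begin{equation}\label{eq:onto}
 C\longmapsto\mathcal L(C\circ\gamma)\quad\text{maps $\mathcal P_0$ onto }
 T_{\theta_0}F .
\end{equation}

\emph{The charts.} For small $\delta>0$ and small $C\in\mathcal P_0$, put
\[
 \Psi_{\delta,C}=\Psi+\delta^{-1}\Psi_2^2\,C,
\]
a polynomial map of degree at most $3k$. Consider the slab of points
$x=(x_1,\delta\hat x)$ with $|x_1|<3t$ and $|\hat x|<3$. The point
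$y=x_1e_1+\delta\eta$ is a preimage of $x$ precisely when
\begin{equation}\label{eq:eta}
 \eta+\eta_2^2\,C\big(\Psi^{-1}(x_1e_1+\delta\eta)\big)=(0,\hat x).
\end{equation}
For $(\delta,C)$ near $(0,0)$, this equation has a unique solution near
$(0,\hat x)$. The solution is smooth in $(x_1,\hat x,\delta,C)$, including at
$\delta=0$, and it vanishes when $\hat x=0$. It defines a right inverse
$\iota_{\delta,C}$ of $\Psi_{\delta,C}$ on the slab, with
$\iota_{\delta,C}(0)=0$. For small $(\delta,C)$, the map $x\mapsto y$ has
derivative of norm at most $2$.

\emph{Two opposite rectangles.} In the slab take the closed polygon
\[
 0\to\delta e_2\to te_1+\delta e_2\to te_1\to0
  \to-\delta e_2\to te_1-\delta e_2\to te_1\to0 .
\]
Its image in $y$-space depends smoothly on $(\delta,C)$. At $\delta=0$ the image
runs out and back along the axis twice. In a chart of $F$ centered at
$\theta_0$, the endpoint of its lift is therefore $\delta\,g(\delta,C)$ for a
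smooth function $g$.

Let $\eta^\pm_C(\tau)$ solve \eqref{eq:eta} with $\delta=0$, $x_1=\tau$ and right
side $\pm e_2$. Since $C$ vanishes at both ends of $\gamma$, the images of the two
rectangles are the thin loops of $\delta\eta_C^\pm$, up to $O(\delta^2)$ in
$\mathcal C^1$ on each side. Hence
\[
 g(0,C)=\mathcal L(\eta_C^+)+\mathcal L(\eta_C^-),\qquad
 \eta_C^\pm=\pm e_2-C\circ\gamma+O(\|C\|^2).
\]
Thus $g(0,0)=0$, and $\partial_Cg(0,0)$ is onto by \eqref{eq:onto}.
By the implicit function theorem, we can fix a small $\delta>0$ and a small
$C_\delta$ such that $g(\delta,C_\delta)=0$ and $\partial_Cg(\delta,C_\delta)$ is
onto.

\emph{The ninth side.} Append the segment from $0$ to a small vector $x$.
The endpoint is now a smooth function of $(C,x)$ and equals $\theta_0$ at
$(C_\delta,0)$. There its $C$-derivatives span $T_{\theta_0}F$, and its
$x$-derivatives span the horizontal space. Its image contains a neighborhood of
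$\theta_0$ in $L$.

These polygons are admissible. If their sides are shortened by arbitrary factors
in $[0,1]$, the resulting path stays in the slab. It has $y$-length at most
$2(4t+4\delta+|x|)\le10t$, so it lifts to $L$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}\label{pf:upper}
\begin{proof}
Fix $U$, $L$ and $R$ as in Lemma~\ref{lem:defect}, and apply the other lemmas in
this box.

Let $\phi$ be analytic and satisfy $\Ord{2k}$. The polynomial map $\Psi/t$
straightens the arc $\tau\mapsto\gamma_\Psi(\tau t)$. By Lemma~\ref{lem:valley}
and continuity, $R$ vanishes at $E(\Psi,t)$. These points cover a nonempty open
subset of $L$ by Lemma~\ref{lem:arc}. Since $R$ is analytic and $L$ is connected,
$R=0$.

Let $\phi$ be smooth and satisfy $\Ord m$ with $m=4\cdot3^9k$.
By Lemmas~\ref{lem:loop} and~\ref{lem:shear}, every point of $L$ near $\theta_0$
is a limit of points $\End(\iota\circ\alpha)$. Compose the map that straightens
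$\alpha$ with the polynomial left inverse of $\iota$. The composition straightens
$\iota\circ\alpha$ and has degree at most $3^8\cdot3k$. By
Lemma~\ref{lem:valley}, $R$ vanishes at these endpoints, and hence near
$\theta_0$.

In both cases Lemma~\ref{lem:defect} gives (I).
\end{proof}

\section{Proofs for convex losses}

\subsection{Proof of Corollary~\ref{cor:convex}}\label{pf:corconvex}
\begin{proof}
Put $m=2\kappa(q,p)+2$. Linear losses are convex, so Lemma~\ref{lem:defect}
supplies an analytic $R$. The polynomial $|x|^2+|x|^m$ on $\R^d$ has Hessian at
least $(2+m|x|^{m-2})I$. All nearby polynomials of degree at most $m$ are
therefore convex.

Along the trajectory of a polynomial $f$ of degree at most $m$, each time
derivative of $R$ at $t=0$ is a polynomial in the coefficients of $f$. It
vanishes on an open set of coefficients, hence identically. Trajectories are
analytic in $t$, so $R$ vanishes on all of them. This gives $\Ord m$, and
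Theorem~\ref{thm:upper} applies.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:convex}}\label{pf:convex}
\begin{proof}
Put $\varrho(r)=r/\sqrt{1+r^2}$. Since $16\varrho'(1)^2=2$, there is an analytic
function $u$ near $r=1$ with $1+u'^2=16\varrho'^2$. Consider the hypersurface
\[
 L=\{(re^{\mathrm i(\alpha+s)},\,s,\,u(r))\}\subset\mathbb C\times\R^2
\]
near the point $\theta_0$ with $(r,\alpha,s)=(1,0,0)$. Its induced metric is
\[
 16\,d\varrho^2+\varrho^2d\alpha^2+(1+r^2)(ds+\varrho^2d\alpha)^2 .
\]
In the coordinates $z_1+\mathrm iz_2=4\varrho e^{\mathrm i\alpha/4}$, the first
two terms are $|dz|^2$, and $\varrho^2d\alpha=\frac14(z_1dz_2-z_2dz_1)$.
Translating $z$ changes this one-form by an exact form, which can be absorbed in
$s$. We obtain coordinates $(z,w)$ centered at $\theta_0$ in which the intrinsic
gradients of $z_1,z_2$ are the orthonormal fields
\[
 H_1=\partial_{z_1}+\tfrac14z_2\,\partial_w,\qquad
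 H_2=\partial_{z_2}-\tfrac14z_1\,\partial_w .
\]
Their bracket is $-\frac12\partial_w$.

Let $f$ be convex and let $\dot z=-\nabla f(z)$, $z(0)=0$. For $t\le T$,
\[
 \tfrac12\tfrac d{dt}|z(t)-z(T)|^2
 =\langle\nabla f(z(t)),z(T)-z(t)\rangle\le f(z(T))-f(z(t))\le0 .
\]
So the curve is self-contracted: its distance to each later point is
nonincreasing. A bounded continuous self-contracted planar curve has length at
most an absolute constant $C_0$ times the distance between its
endpoints~\cite{dls}. The lift has $|\dot w|\le|z||\dot z|/4$, and $|z|$ is at
most the length travelled. It therefore stays in the closed set
\[
 \mathcal C=\{|w|\le C_0^2|z|^2\}.
\]

Choose a smooth function $\chi$ on $L$ that is positive off $\mathcal C$ and
vanishes to infinite order on $\mathcal C$. Define
\[
 \phi^\pm=(z_1\pm\chi,\ z_2)
\]
on $L$, and extend both maps to be constant along normal lines. The signed
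distance to $L$ is then a conservation law, so their Lie ranks are at most $3$.
On $L$ their gradients are the intrinsic gradients. Since $\chi$ is flat at
$\theta_0$, both maps have rank $2$ and Lie rank $3$ there, and hence nearby.
On $\mathcal C$ they equal $z$ and have gradients $H_1,H_2$. By uniqueness, the
lifts above are their trajectories for convex losses, and $M=I_2$ along them.

Suppose both maps satisfy (I). Their conservation laws are constant on $L$ near
$\theta_0$, by Chow's theorem. Linear losses force $\overline K=I_2$ near $0$.
Therefore, on a neighborhood of $\theta_0$ in $L$,
\[
 1=M^\pm_{11}=1\pm2H_1\chi+|\nabla\chi|^2 .
\]
Adding the two equations gives $\nabla\chi=0$, so $\chi=0$ near $\theta_0$.
But $\chi(0,w)>0$ for every small $w\ne0$. Hence at least one of $\phi^+$ and
$\phi^-$ violates (I).
\end{proof}

\end{document}
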